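# Approximation to Fixed Accuracy by Product-Inference Fuzzy Systems Takes n/2 + O(1) Active Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang and Mendel proved that fuzzy systems with product inference and centroid defuzzification are universal approximators, and that triangular grids activate at most $2^n$ rules at each point of an $n$-dimensional input space. We study how far this number can be reduced when each rule has its own continuous membership functions and the total number of rules is unrestricted. With $\lfloor n/2\rfloor+1+L$ active rules, every continuous function from the unit cube to $[-1,1]$ can be uniformly approximated to any error greater than $1/L$. With $\lfloor n/2\rfloor+1$ active rules, some such function is approximated no better than by the constant zero. Hence every fixed error below one takes $n/2+O(1)$ active rules in the worst case, about half of what rules with small supports require. If the membership functions are piecewise polynomial, with bounded degree and a bounded number of pieces, then approximation to arbitrary accuracy requires $n+1$ active rules; triangular membership functions attain this number.**

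## I. INTRODUCTION

A fuzzy rule base has two costs: the rules that must be stored, and the rules that must be evaluated when an input arrives. Wang and Mendel [1] distinguished between them. After proving their universal approximation theorem, they showed that a grid of triangular membership functions has at most $2^n$ *active* rules at any input [1, Lemma 3]. They proposed to keep the rule base in external memory and fetch only those rules.

Suppose that storage is unlimited, and that the designer may choose all membership functions and rule outputs to suit the target function. We ask: "How few active rules are enough?"

Earlier work suggests the answer $n+1$. Shifted grids, as used in dimension theory [2] and in the CMAC [3], give covers by small boxes with overlap $n+1$. Piecewise linear fuzzy inference [4] interpolates between the $n+1$ vertices of a simplex. Conversely, Lebesgue's covering theorem forces overlap $n+1$ when all supports are small. A rule may have a large support, however, and a scalar function may be approximated without locating its input. The nowhere-denseness results of [5], [6] do not settle the question, because they bound the *total* number of rules. Mixtures of experts remain universal with any fixed number of active experts [7], but they use hard routing in place of continuous product weights. We know of no earlier lower bound on active rules that allows arbitrary supports and arbitrarily many rules, all chosen for the target.

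We show that the answer at fixed accuracy is $n/2+O(1)$. The construction deliberately leaves gaps between the small rules. In every gap, a majority of the input coordinates encode the desired output, and a few background rules recover it by taking a median. The lower bound finds two distant inputs at which the same rules are active and the signs of the outputs are linked. It then moves both inputs until the target violates that link.

Two earlier ideas are closely related. Gromov's examples on Urysohn width [8], generalized in [9, Sec. 2], split a cube into two parts that are each close to a complex of about half the dimension. Wagstaff *et al.* [10] used the Borsuk–Ulam theorem to show that a sum-pooling network with a small latent space can be no better than a constant. In our problem the active rules change with the input, and controlling these changes is the main part of the proof.

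Section II gives the construction in five steps. Section III states its accuracy and the lower bound. Section IV treats piecewise polynomial membership functions, and Section V concludes. The proofs are collected in Appendix I.

## II. GENERATING A RULE BASE WITH FEW ACTIVE RULES

Let $Q=[0,1]^n$. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the uniform norm on $Q$. A *box* is a product of nonempty bounded open intervals, called its sides. As in [1, eq. (11)], a fuzzy system is a mapping

$$F(x)=\frac{\sum_{i=1}^K y^i w_i(x)}{\sum_{i=1}^K w_i(x)},\qquad w_i(x)=\prod_{j=1}^n m_j^i(x_j).\tag{1}$$

We assume the following throughout.

*AS.1:* The number $K$ is finite, the outputs $y^i$ are real, and the $m_j^i:[0,1]\to[0,1]$ are continuous. They are otherwise arbitrary; in particular, the rules need not lie on a common grid.

*AS.2:* The denominator of (1) is positive on $Q$.

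Rule $i$ is *active* at $x$ if $w_i(x)>0$. Let $\mathcal F_k$ be the family of systems with at most $k$ active rules at every $x\in Q$.

Let $f:Q\to[-1,1]$ be continuous, and extend it to $\mathbb R^n$ by nearest-point projection onto $Q$. Fix positive integers $L,t$ and a number $0<\theta<1/(2L)$. The main choice is $t=\lfloor n/2\rfloor+1$.

### Step 1—Divide the Output Range into Levels

Put $c_l=-1+(2l-1)/L$ for $1\le l\le L$. The thresholds between these levels are $\xi_l=-1+2l/L$ for $1\le l<L$; also put $\xi_0=-\infty$ and $\xi_L=\infty$. Call $l$ *admissible at $x$* if

$$|f(x)-c_l|\le 1/L+\theta.\tag{2}$$

At each point, either one index or two consecutive indices are admissible.

### Step 2—Label Points of the Input Axes

Choose $h>0$ so that $f$ varies by less than $\theta$ on every closed cube of side $h$. Choose $tL$ distinct cosets $W_{a,l}$ of $h\mathbb Z$ in $\mathbb R$, where $1\le a\le t$ and $1\le l\le L$. A number in $W_{a,l}$ *carries the label* $l$. Let $X$ be the set of $x\in Q$ having at least $t$ coordinates that carry labels admissible at $x$.

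### Step 3—Generate $t$ Layers of Local Rules

In layer $a$, the *$l$-cells* are the components of $(\mathbb R\setminus W_{a,l})^n$. An $l$-cell is *pure* if $\xi_{l-1}<f<\xi_l$ throughout it. A *mixed $l$-cell* is an intersection of an impure $l$-cell and an impure $(l+1)$-cell that contains a point where $|f-\xi_l|\le\theta$.

Keep the pure and mixed cells that meet $Q$. For each kept cell, make one rule with triangular membership functions that are positive exactly on its sides. The output of this rule is the value of $f$ at the center of the cell.

### Step 4—Add Background Rules

Choose a continuous, periodic, piecewise linear function $\varphi$ that equals $c_l$ at every number carrying the label $l$. For each $l$, make one rule with output $c_l$ and weight

$$\prod_{j=1}^n\exp\bigl(-\lambda|\varphi(x_j)-c_l|\bigr).\tag{3}$$

For large $\lambda$, these $L$ rules select levels near a median of $\varphi(x_1),\dots,\varphi(x_n)$.

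### Step 5—Combine the Two Kinds of Rules

Multiply one membership function of each background rule by a small $\kappa>0$, and insert all the rules into (1).

The background membership functions oscillate, but unimodal ones give the same mapping. Indeed, multiplying every $m_j^i(x_j)$ by $e^{\Lambda(x_j-1)}$ changes neither (1) nor the active rules. For large $\Lambda$, the background membership functions become increasing, and the local ones remain log-concave.

## III. THE THRESHOLD AT HALF THE NUMBER OF INPUTS

Define the worst-case error with $k$ active rules by

$$E(n,k)=\sup_{f\in C(Q,[-1,1])}\ \inf_{F\in\mathcal F_k}\|F-f\|.\tag{4}$$

The constant zero shows that $E(n,k)\le1$. Two lemmas justify the procedure of Section II.

*Lemma 1:* The kept cells of any one layer are pairwise disjoint. Every point of $Q\setminus X$ lies in a kept cell of some layer.

*Lemma 2:* Let $G$ be any fuzzy system with $M$ rules such that $|G-f|<\varepsilon$ on $X$, where $\varepsilon>\theta$. If its rules serve as the background in Step 5, then for small $\kappa$ the resulting system $F$ lies in $\mathcal F_{t+M}$ and satisfies $\|F-f\|<\varepsilon$.

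**Theorem 1:** Under AS.1 and AS.2, the following hold for every $n\ge1$.

1) For every integer $L\ge1$, we have $E(n,\lfloor n/2\rfloor+1+L)\le 1/L$.
2) There is an absolute constant $C_0$ such that, for every integer $b\ge2$, we have $E(n,k)\le14\cdot2^{-b}$ whenever $k\ge n/2+C_0b\sqrt n$.

Part 2 uses a different background, with large rule outputs. It shows that $(1/2+o(1))n$ active rules suffice even for errors $e^{-o(\sqrt n)}$. Neither part claims a saving in the total number of rules.

For the lower bound, we study what a family of boxes leaves uncovered.

*Definition:* Let $\mathcal B$ be a finite family of boxes in $\mathbb R^N$, and let $Z$ be the complement of their union. The family has *order at most $t$ at $z$* if every point in some neighborhood of $z$ lies in at most $t$ boxes. A direction $\sigma e_j$, with $\sigma=\pm1$, is *blocked* at $z\in Z$ if $z+h\sigma e_j\notin Z$ for all small $h>0$. We write

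$$\Delta_\tau=\Bigl\{v\in[0,\infty)^N:\ \sum_j v_j=\tau\Bigr\}.$$

*Lemma 3:* Let $z\in Z$.

1) If directions $\sigma_je_j$, $j\in J\subset\{1,\dots,N\}$, are blocked at $z$, then $z+h\sum_{j\in J}\sigma_je_j$ lies in at least $|J|$ boxes for all small $h>0$.
2) If the order is at most $N-1$ at every point of $Z\cap(z+[0,\tau]^N)$, then $z+v\in Z$ for some $v\in\Delta_\tau$.

The next lemma is the main tool. Its distance bound does not depend on the number or the sizes of the boxes. Put

$$\omega=\frac1{24(4n+1)^n}.$$

*Lemma 4:* Let $t\ge0$ and $s\ge1$ be integers with $2t+s+1\le N\le n$. Let $z_0\in Z$, $r>0$, and $C=\{x:|x-z_0|<r\}$. Suppose that $\mathcal B$ has order at most $t$ at every point of $Z\cap C$. Let $H:C\times C\to\mathbb R^{s-1}$ be continuous, with $H(q,p)=-H(p,q)$. Then there are $p,q\in Z\cap C$ such that:

1) $H(p,q)=0$ and $|p-q|\ge\omega^nr$;
2) for every $\tau\in[0,\omega^nr]$ there is $v\in\Delta_\tau$ such that $p+v,\ q+v\in Z\cap C$, and $v_j=0$ whenever $p_j\ne q_j$.

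We also need a target that separates every such moving pair.

*Lemma 5:* For every $\delta>0$ there is a continuous $f:\mathbb R^n\to[-1,1]$ with the following property. Whenever $p,q\in Q$ and $|p-q|\ge\delta$, there is $\tau\in[0,\delta]$ such that

$$f(p+v)=1\quad\text{and}\quad f(q+v)=-1\qquad\text{for all }v\in\Delta_\tau.$$

**Theorem 2:** For every $n\ge1$ there is a continuous $f:Q\to[-1,1]$ such that $\|F-f\|\ge1$ for every system $F$ that satisfies AS.1 and AS.2 and has at most $\lfloor n/2\rfloor+1$ active rules at each input. Thus

$$E(n,k)=1\qquad\text{for }1\le k\le\lfloor n/2\rfloor+1.$$

For $0<\varepsilon<1$, let $k(n,\varepsilon)$ be the least $k$ such that $\mathcal F_k$ approximates every continuous $f:Q\to[-1,1]$ to within $\varepsilon$. Theorems 1 and 2 give

$$\lfloor n/2\rfloor+2\ \le\ k(n,\varepsilon)\ \le\ \lfloor n/2\rfloor+2+\lfloor1/\varepsilon\rfloor.\tag{5}$$

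With 100 inputs, for example, 51 active rules are no better than a constant in the worst case, while 61 achieve every error above $0.1$. Shifted grids use 101 active rules, and the triangular grid uses $2^{100}$.

*Corollary 1:* If $k\le\lfloor n/2\rfloor+1$, then $\mathcal F_k$ is nowhere dense in $C(Q)$.

In this range, the nowhere-denseness conclusion of [5] holds for (1) without any bound on the total number of rules.

## IV. APPLICATION TO PIECEWISE POLYNOMIAL MEMBERSHIP FUNCTIONS

The background membership functions of Section II become more complicated as the target varies more rapidly. We now exclude this possibility and ask for arbitrary accuracy.

*AS.3:* For a fixed integer $d\ge4$, every membership function is piecewise polynomial on $[0,1]$, with at most $d$ pieces, each of degree at most $d$.

The supports may still be large, and the rule outputs are unrestricted.

**Theorem 3:** Under AS.1–AS.3, the least number of active rules that permits uniform approximation of every continuous function on $Q$ to arbitrary accuracy is $n+1$. More precisely:

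1) systems in $\mathcal F_{n+1}$ with triangular membership functions are dense in $C(Q)$;
2) there is $\varepsilon(n,d)>0$ such that every system in $\mathcal F_n$ satisfying AS.3 has uniform error greater than $\varepsilon(n,d)$ for $f(x)=\exp(x_1+\dots+x_n)$.

Part 1 is the classical shifted-grid construction. Part 2 shows that rules with large supports cannot improve on it.

## V. CONCLUSION

For product-inference systems with arbitrary continuous membership functions, the $2^n$ active rules of [1] can be reduced to $n/2+O(1)$ at every fixed accuracy. For targets with values in $[-1,1]$ and errors below one, this is optimal up to the additive constant. For piecewise polynomial membership functions of bounded complexity and arbitrary accuracy, the optimal number is $n+1$.

Two questions remain open. First, for $n\ge3$ we have not decided whether $E(n,k)$ first falls below one at $k=\lfloor n/2\rfloor+2$ or at $k=\lfloor n/2\rfloor+3$. Second, when $n$ is fixed, the error tends to zero, and AS.3 is not imposed, we know only that the least sufficient $k$ lies between $\lfloor n/2\rfloor+2$ and $n+1$.

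## APPENDIX I

*Proof of Lemma 1:* Fix a layer. Distinct pure cells are disjoint, since they either belong to the same grid or have disjoint ranges of $f$. A mixed $l$-cell is disjoint by definition from the pure $l$-cells, the pure $(l+1)$-cells, and the other mixed $l$-cells. On it we have $|f-\xi_l|<2\theta<1/L$, which separates it from all remaining kept cells.

Let $x\in Q\setminus X$. The cosets are disjoint, so there is a layer $a$ such that no coordinate of $x$ lies in a set $W_{a,l}$ with $l$ admissible at $x$. In this layer, $x$ belongs to an $l$-cell for each admissible $l$.

If $f(x)$ is more than $\theta$ from every threshold, the cell for the level containing $f(x)$ is pure. Otherwise $|f(x)-\xi_l|\le\theta$ for some $l$, and both $l$ and $l+1$ are admissible. Then either one of the two cells containing $x$ is pure, or their intersection is mixed. Q.E.D.

*Proof of Lemma 2:* By Lemma 1, at most $t$ local rules are active at any $x$. Their outputs are within $\theta$ of $f(x)$. Wherever $|G(x)-f(x)|<\varepsilon$, the value $F(x)$ is a convex combination of $G(x)$ and these outputs, so $|F(x)-f(x)|<\varepsilon$.

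The remaining set $\{x\in Q:|G(x)-f(x)|\ge\varepsilon\}$ is compact and disjoint from $X$. On it, the sum of the local weights has a positive lower bound. As $\kappa\to0$, $F$ therefore converges uniformly on this set to the weighted average of the local outputs. That average is within $\theta$ of $f$. Q.E.D.

*Proof of Theorem 1:* For part 1, take $t=\lfloor n/2\rfloor+1$, and let $G$ consist of the rules (3). Fix $x\in X$. Let $c_-$ and $c_+$ be the smallest and largest levels admissible at $x$. At least $t$ of the numbers $\varphi(x_j)$ lie in $[c_-,c_+]$. Hence the function

$$c\mapsto\sum_j|\varphi(x_j)-c|$$

has slope at least $2t-n\ge1$ to the right of $c_+$, and at most $-1$ to the left of $c_-$. Each inadmissible rule thus has at most $e^{-2\lambda/L}$ times the weight of some admissible rule. By (2),

$$|G(x)-f(x)|\le1/L+\theta+2Le^{-2\lambda/L}.$$

Take $\theta$ small and $\lambda$ large, and apply Lemma 2.

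For part 2, put $L=2^b$, $\gamma=b/\sqrt n$, and $t=\lceil(1/2+\gamma)n\rceil$. If $t>n$, then $X$ is empty and a one-rule background suffices. Assume $t\le n$.

There is a polynomial $P$ of degree $O(b/\gamma)$ such that, for $s\in[0,1]$, the value $P(e^{-s})$ lies in $[0,1]$, is at most $2^{-b}$ if $s\le1/2-\gamma$, and is at least $1-2^{-b}$ if $s\ge1/2+\gamma$. We use the standard construction found, for example, in [11]. By Jackson's theorem, a function with Lipschitz constant $\Lambda$ on $[1/e,1]$ is within $O(\Lambda/d)$ of a polynomial of degree $d$. Applied to a ramp from $1/6$ to $5/6$, this gives a polynomial of degree $O(1/\gamma)$ with the required properties, but with $1/3$ in place of $2^{-b}$. Substitute it into the polynomial giving the probability of a majority of heads in $O(b)$ tosses of a biased coin. Hoeffding's inequality gives the stated bounds.

We encode the label $l$ by two integers and a selector:

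$$\alpha_l=4\lfloor l/4\rfloor,\qquad\beta_l=4\lfloor(l+2)/4\rfloor,\qquad \sigma_l=\begin{cases}1,&l\equiv1,2\pmod4,\\0,&l\equiv0,3\pmod4.\end{cases}$$

Both integers are within 3 of $l$ and have at most $b+1$ binary digits. If $\alpha_l\ne\alpha_{l+1}$, then $\beta_l=\beta_{l+1}$ and both selectors are 0. If $\beta_l\ne\beta_{l+1}$, then $\alpha_l=\alpha_{l+1}$ and both selectors are 1.

Choose continuous $\varphi_\nu,\psi:\mathbb R\to[0,1]$ whose values at numbers carrying the label $l$ are the $\nu$th digit of $\alpha_l$ and $\sigma_l$, respectively. Put

$$V(x)=\sum_{\nu=0}^b2^\nu P\Bigl(\prod_je^{-\varphi_\nu(x_j)/n}\Bigr),$$

and define $V'$ in the same way from $\beta_l$. Both functions take values in $[0,2^{b+1}]$. If $x\in X$ and $\alpha_l$ is the same for all labels admissible at $x$, then $|V(x)-\alpha_l|<2$ for those labels. The same holds for $V'$ and $\beta_l$. Set

$$R=\frac{wV+w'V'}{w+w'},\qquad w=\prod_je^{-\lambda(1-\psi(x_j))},\qquad w'=\prod_je^{-\lambda\psi(x_j)}.$$

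If the admissible labels at $x\in X$ all have selector 1, then $w'/w\le e^{-\lambda}$. If they all have selector 0, then $w/w'\le e^{-\lambda}$. If their selectors differ, neither integer changes between them. So for large $\lambda$, we have $|R(x)-l|\le6$ for every $x\in X$ and every $l$ admissible there. Consequently $R^*=-1+(2R-1)/L$ is within $13/L+\theta<14/L$ of $f$ on $X$.

The function $R^*$ has denominator $w+w'$. Its numerator is a linear combination of $O(b^2/\gamma)=O(b\sqrt n)$ products of membership functions. Make two rules with weights $w,w'$ and output zero. For each numerator term $yg$, where $g$ is such a product, make a rule with weight $\zeta g$ and output $y/\zeta$. As $\zeta\to0$, this system tends uniformly to $R^*$. Lemma 2 completes the proof. Q.E.D.

*Proof of Lemma 3:* Since $\mathcal B$ is finite, a direction $\sigma e_j$ is blocked exactly when one box contains $z+h\sigma e_j$ for all small $h>0$. If it is not blocked, then $z+h\sigma e_j\in Z$ for all small $h>0$.

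For $j\in J$, let $B_j$ block $\sigma_je_j$. Then $z_j$ is an endpoint of its $j$th side, and $z_i$ lies in its $i$th side for every $i\ne j$. Thus the $B_j$ are distinct, and each contains the point in part 1.

For part 2, maximize $\sum_jv_j$ over the compact set of $v\ge0$ with $\sum_jv_j\le\tau$ and $z+v\in Z$. If the maximum were less than $\tau$, all of $e_1,\dots,e_N$ would be blocked at $z+v$. By part 1, this contradicts the bound on the order. Q.E.D.

Lemma 4 uses the Brouwer degree and the following classical extension of Borsuk's theorem; see [12] for the general theory. We include a short proof.

*Parity Theorem:* Let $\Omega\subset\mathbb R^N\times\mathbb R^s$ be bounded, open, and invariant under $(x,u)\mapsto(x,-u)$. Let $\Psi=(\Psi_1,\Psi_2):\overline\Omega\to\mathbb R^N\times\mathbb R^s$ be continuous and nonzero on $\partial\Omega$, with $\Psi_1$ even in $u$ and $\Psi_2$ odd in $u$. Put $\Omega_0=\{x:(x,0)\in\Omega\}$. Then

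$$\deg(\Psi,\Omega,0)\equiv\deg(\Psi_1(\cdot,0),\Omega_0,0)\pmod2.$$

*Proof:* Small perturbations change neither degree. By approximating and symmetrizing, we may take $\Psi$ to be polynomial. Add a small constant to $\Psi_1$ so that the zeros of $\Psi_1(\cdot,0)$ are regular. At these finitely many points the Jacobian of $\Psi$ is block diagonal, and adding a suitable small multiple of $u$ to $\Psi_2$ makes it nonsingular.

Now add $(u^Tu)(a,Su)$ to $\Psi$, for a small vector $a$ and a small matrix $S$. This leaves the values and Jacobians at $u=0$ unchanged. Where $u\ne0$, the derivative with respect to $(a,S)$ is onto. By the parametric form of Sard's theorem, almost every choice makes all zeros regular. Each degree is then congruent modulo 2 to the corresponding number of zeros, and the zeros with $u\ne0$ occur in pairs. Q.E.D.

*Proof of Lemma 4:* We prove by induction on $t$ the stronger statement with $\omega^{t+1}r$ in place of $\omega^nr$. Take $z_0=0$ and put $\delta=\omega r$.

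Say that a nonempty family $\mathcal A\subset\mathcal B$ *touches* $z\in Z$ if $z$ lies in the closure of $\bigcap\mathcal A$. A family touching a point of $Z\cap C$ has at most $t$ members. Let $T(z,\mathcal A)$ be the set of $j$ for which $z_j$ is at distance at most $\delta$ from an endpoint of the $j$th side of some box in $\mathcal A$.

*1) Reduction to a slice.* Suppose that $\mathcal A$ touches a point $z\in Z$ with $|z|\le r/2$, and that $T=T(z,\mathcal A)$ has fewer than $2|\mathcal A|$ elements. Consider

$$C'=\{x:\ x_j=z_j\text{ for }j\in T,\quad|x_j-z_j|<\delta\text{ for }j\notin T\}\subset C.$$

Each box of $\mathcal A$ misses $C'$, because $z$ lies on its boundary in some coordinate belonging to $T$. On the other hand, the definition of $T$ shows that all of $C'$ lies in the closure of $\bigcap\mathcal A$. So if a point of $C'$ lies in $i$ boxes, arbitrarily close points of $\mathbb R^N$ lie in at least $i+|\mathcal A|$ boxes.

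The traces of the boxes on this slice therefore have order at most $t'=t-|\mathcal A|$ along $Z\cap C'$. The slice has dimension $N-|T|\ge2t'+s+1$. The induction hypothesis applies to it, and $\omega^{t'+1}\delta\ge\omega^{t+1}r$, as required.

We may therefore assume that

$$|T(z,\mathcal A)|\ge2|\mathcal A|\quad\text{whenever $\mathcal A$ touches $z\in Z$ and $|z|\le r/2$.}\tag{6}$$

This is automatic when $t=0$, so the rest of the proof also starts the induction.

*2) A domain of pairs.* Let $\rho_B(p)$ be the distance from $p$ to the complement of $B$. All sufficiently small $\eta>0$ have the following property:

(∗) If $|p|\le r/3$ and $0<\max_B\rho_B(p)\le\eta$, then the family of boxes containing $p$ touches some $z\in Z$ with $|z-p|\le\delta$.

Otherwise, take counterexamples with $\eta\to0$, and pass to a convergent subsequence on which the family is constant. The limit lies in $Z$ and is touched by that family, a contradiction. In (∗) we have $|z|\le r/2$, and $p$ lies in at most $t$ boxes.

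Regard $u\in\mathbb R^s$ as a vector in the first $s$ coordinates of $\mathbb R^N$. Define

$$\rho_B(x,u)=\max\{\rho_B(x+u),\rho_B(x-u)\},$$

$$\Omega=\{(x,u):\ |x|<r/4,\ \ |u|<\delta,\ \ \rho_B(x,u)<\eta\text{ for all }B\}.$$

This open set contains $(0,0)$ and is invariant under $u\mapsto-u$. At a point of $\overline\Omega$, at most $2t<n$ of the numbers $\rho_B(x,u)$ are positive. Arrange them as $\rho_1\ge\rho_2\ge\cdots$, padding with zeros, and set

$$\lambda_i=\min\{1,\ n(\rho_i-\rho_{i+1})/\eta\},\qquad1\le i\le n.$$

Where $\lambda_i>0$, let $\mathcal A_i$ consist of the $i$ boxes with the largest values. This family is well defined and locally constant there. Each of its boxes contains $x+u$ or $x-u$.

*3) A map that collapses part of the boundary.* Put $\delta_i=3\delta(4n+1)^{n-i}$, so that $\delta_n=3\delta$ and $\delta_0=r/8$. For each family $\mathcal A$ of $i$ boxes, $1\le i\le n$, we fix a map $\pi_{\mathcal A}:\mathbb R^N\to\mathbb R^N$ that acts on each coordinate separately.

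In coordinate $j$, take the closed $\delta_i$-neighborhood of the endpoints of the $j$th sides of the boxes in $\mathcal A$. Its components are intervals of length at most $4n\delta_i=\delta_{i-1}-\delta_i$. Map each component to one of its own points. If the component meets the intersection of the $j$th sides, choose that point in the intersection. Extend linearly between components and by translations on the two outer half-lines.

Each coordinate map is Lipschitz and nondecreasing, and moves points by at most $\delta_{i-1}-\delta_i$. If $\bigcap\mathcal A$ is nonempty, both endpoints of each of its sides are mapped into that side. Hence $\pi_{\mathcal A}$ maps $\bigcap\mathcal A$ into itself.

For $(x,u)\in\overline\Omega$, evaluate all the $\lambda_i$ and $\mathcal A_i$ at $(x,u)$, and put

$$P_i=(1-\lambda_i)\,\mathrm{id}+\lambda_i\pi_{\mathcal A_i},\qquad\Phi(x,u)=P_1\circ\cdots\circ P_n(x),$$

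with $P_i=\mathrm{id}$ when $\lambda_i=0$. The map $\Phi$ is continuous and even in $u$. It has three further properties.

(a) $|\Phi(x,u)-x|<r/8$. This follows by summing the displacements.

(b) *The image under $\Phi$ of the set where $\rho_1=\eta$ has measure zero.* At a point of this set, the differences $\rho_i-\rho_{i+1}$, $1\le i\le n$, sum to $\eta$. So $\lambda_i=1$ for some $i$. One of the points $x\pm u$ lies in at least $i/2$ boxes of $\mathcal A_i$. By (∗), these boxes touch a point of $Z$ within $2\delta$ of $x$. By (6), at least $i$ coordinates of $x$ are within $3\delta$ of endpoints of the corresponding sides of boxes in $\mathcal A_i$. Select $i$ such coordinates.

The maps $P_n,\dots,P_{i+1}$ move them by at most $\delta_i-3\delta$ in total. Thus $P_i=\pi_{\mathcal A_i}$ sends them into a fixed finite set. The remaining maps act on each coordinate separately, and there are finitely many choices for their families. The $i$ selected coordinates of $\Phi(x,u)$ are therefore given by one of finitely many Lipschitz maps of $(\lambda_1,\dots,\lambda_{i-1})\in[0,1]^{i-1}$. The images of these maps have measure zero in $\mathbb R^i$. There are finitely many choices of $i$ and of the selected coordinates, so (b) follows.

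(c) *If $x\in\overline{\Omega_0}$ and $x\ne0$, the segment from $x$ to $\Phi(x,0)$ avoids $0$.* If every $\lambda_i$ vanishes, then $\Phi(x,0)=x$. Otherwise, the sets $\bigcap\mathcal A_i$ with $\lambda_i>0$ contain $x$ and grow as $i$ decreases. Each is convex and is mapped into itself by $P_i$. Hence $x$ and $\Phi(x,0)$ lie in a common box. No box contains $0$, since $0\in Z$.

*4) Finding the pair.* By (c), the linear homotopy to the identity gives $\deg(\Phi(\cdot,0),\Omega_0,0)=1$. Choose $y$ outside the null set in (b), with $|y|<r/8$, and so close to $0$ that the degree at $y$ is also 1. Define

$$\Psi(x,u)=\bigl(\Phi(x,u)-y,\ H(x+u,x-u),\ 0\bigr)\in\mathbb R^N\times\mathbb R^{s-1}\times\mathbb R.$$

If $\Psi$ had no zero on $\partial\Omega$, its degree would be odd by the Parity Theorem. Its image would then contain a neighborhood of $0$, which is impossible because its last component vanishes. So $\Psi$ has a zero on $\partial\Omega$. At this zero, (a) excludes $|x|=r/4$, and the choice of $y$ excludes $\rho_1=\eta$. Hence $|u|=\delta$.

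Let $\eta\to0$ and take a convergent subsequence of these zeros. In the limit, $p=x+u$ and $q=x-u$ lie in $Z$ and satisfy

$$H(p,q)=0,\qquad|p-q|=2\delta,\qquad|p|,|q|\le r/4+\delta.$$

They agree in the last $N-s$ coordinates. On the space of vectors $v$ supported in those coordinates, consider the nonempty boxes $\{v:p+v\in B\}$ and $\{v:q+v\in B\}$, for $B\in\mathcal B$. They leave $0$ uncovered. Their order is at most $2t\le N-s-1$ at every uncovered $v$ with $|v|\le\delta$. Part 2 of Lemma 3 gives the required $v$ for every $\tau\in[0,\delta]$. Q.E.D.

*Proof of Lemma 5:* Consider the functions $\pm8(x_j-a)/\delta$, with $1\le j\le n$ and $a\in(\delta/4)\mathbb Z\cap[0,1]$, truncated to $[-1,1]$. List them as $\chi_1,\dots,\chi_R$. If $p,q\in Q$ and $|p-q|\ge\delta$, then some $\chi_l$ equals $1$ within distance $\delta/4$ of $p$ and equals $-1$ within distance $\delta/4$ of $q$.

Put $h_i=(\delta/8)20^{1-i}$ and

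$$G_i=\{s:\operatorname{dist}(s,h_i\mathbb Z)\le h_i/20\},\qquad G_i'=\{s:\operatorname{dist}(s,h_i\mathbb Z)<h_i/10\},$$

$$I_l=(G_{2l-1}\cup G_{2l})\setminus\bigcup_{i\le2l-2}G_i',\qquad1\le l\le R.$$

The sets $I_l$ are closed and pairwise disjoint. We claim that for all real $\alpha,\beta$ and every $l$, there is $\tau\in[0,\delta/4]$ with $\alpha+\tau,\ \beta+\tau\in I_l$.

Starting from $J_0=[0,2h_1]$, choose nested closed intervals $J_i$ of length $h_i/10=2h_{i+1}$. For $i\le2l-2$, choose $J_i$ so that $\alpha+J_i$ and $\beta+J_i$ both miss $G_i'$. This is possible because, modulo $h_i$, the two excluded arcs leave an arc of length at least $3h_i/10$, while $J_{i-1}$ has length $2h_i$. Then choose $J_{2l-1}$ with $\alpha+J_{2l-1}\subset G_{2l-1}$, and $J_{2l}$ with $\beta+J_{2l}\subset G_{2l}$. Any $\tau\in J_{2l}$ proves the claim.

Define $f(x)=\chi_l(x)$ when $\sum_jx_j\in I_l$, and extend $f$ with values in $[-1,1]$ by Tietze's theorem. Given $p,q$, choose $l$ as in the first paragraph, and apply the claim to $\alpha=\sum_jp_j$ and $\beta=\sum_jq_j$. Every $v\in\Delta_\tau$ has $|v|\le\delta/4$, so $f(p+v)=1$ and $f(q+v)=-1$. Q.E.D.

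*Proof of Theorem 2:* Put $k=\lfloor n/2\rfloor+1\le n$ and $r=1/(2n)$. Take $f$ from Lemma 5 with $\delta=\omega^nr$. Suppose that $F\in\mathcal F_k$ and $\|F-f\|<1$.

For each membership function $m$ and each $\theta>0$, uniform continuity shows that only finitely many components of $\{m>0\}$ contain a point where $m\ge\theta$. Set $m$ to zero on the other components. For small $\theta$, this preserves AS.1, AS.2, and $\|F-f\|<1$, and it activates no new rule. We may thus assume that each set $\{w_i>0\}$ is the trace on $Q$ of finitely many disjoint boxes. Note that $F>0$ where $f=1$, and $F<0$ where $f=-1$.

For $0\le i\le n$, let $M_i$ be the least number of active rules on the closed cube of radius $ir$ about the center of $Q$. Then $k\ge M_0\ge\dots\ge M_n\ge1$, so $M_i=M_{i+1}=M$ for some $i$. Choose $z_0$ in the $i$th cube whose set $A$ of active rules has size $M$. At least $M$ rules are active at every point of $C=\{x:|x-z_0|<r\}\subset Q$.

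Let $\mathcal B$ consist of the boxes of the rules outside $A$, and let $Z$ be the uncovered set. Then $z_0\in Z$, and at each point of $Z\cap C$ the active rules are exactly those of $A$. They remain active nearby, so $\mathcal B$ has order at most $t=k-M<n$ at these points. Write

$$A^+=\{i\in A:y^i>0\},\qquad A^-=A\setminus A^+.$$

Both sets are nonempty. To see this, take any $q\in Q$ with $|q-z_0|\ge\delta$, and apply Lemma 5 to $(z_0,q)$ and to $(q,z_0)$. Part 2 of Lemma 3 then gives points of $Z\cap C$ at which $f=1$ and $f=-1$. So $F$ takes both signs on $Z\cap C$.

In particular, $M\ge2$. With $s=M-1$, we have

$$n\ge2k-2=2t+2M-2\ge2t+s+1.$$

Choose $i_+\in A^+$ and $i_-\in A^-$. Let $H(p,q)$ have the $M-2=s-1$ components

$$w_i(p)w_{i_\pm}(q)-w_i(q)w_{i_\pm}(p),\qquad i\in A^\pm\setminus\{i_\pm\}.$$

Take $p,q$ from Lemma 4. Since $H(p,q)=0$, the ratio $w_i(q)/w_i(p)$ has one value $\alpha>0$ on $A^+$ and one value $\beta>0$ on $A^-$. After exchanging $p$ and $q$ if necessary, $\alpha\ge\beta$.

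Choose $\tau$ for this pair by Lemma 5, and then choose $v$ by Lemma 4. The vector $v$ changes only coordinates common to $p$ and $q$, so the ratios $w_i(q+v)/w_i(p+v)$ are still $\alpha$ and $\beta$. Put

$$U^\pm=\sum_{i\in A^\pm}|y^i|\,w_i(p+v).$$

Since $f(p+v)=1$, we have $U^+-U^->0$. The numerator of (1) at $q+v$ is therefore

$$\alpha U^+-\beta U^-\ge\beta(U^+-U^-)>0.$$

This contradicts $f(q+v)=-1$. Q.E.D.

*Proof of Corollary 1:* Let $g\in C(Q)$ and $\varepsilon>0$. On a small subcube, $g$ is within $\varepsilon$ of a constant $c$. By Tietze's theorem, there is $g'\in C(Q)$ with $\|g'-g\|\le2\varepsilon$ that equals $c+\varepsilon\tilde f$ on this subcube. Here $\tilde f$ is the function of Theorem 2, transferred to the subcube. Restriction, rescaling of the inputs, and affine changes of the output preserve the bound on active rules. So $g'$ has distance at least $\varepsilon$ from $\mathcal F_k$. Hence the closure of $\mathcal F_k$ has empty interior. Q.E.D.

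*Proof of Theorem 3:* For part 1, scale the target into $[-1,1]$ and use Steps 1–3 with $L=1$ and $t=n+1$. Then $X$ is empty. By Lemma 1, the local rules alone form a system in $\mathcal F_{n+1}$, with error less than $\theta$.

For part 2, let $F\in\mathcal F_n$ satisfy AS.3. Let $A$ be the set of rules active at some point, and define $\mathcal B$ and $Z$ from $A$ as in the proof of Theorem 2. Put $U=\sum_{i\in A}y^iw_i$ and $D=\sum_{i\in A}w_i$. On $Z\cap Q$ we have $D>0$ and $F=U/D$. A *brick* will mean a product of closed intervals in $Q$, some of which may be points.

We claim that for every $r>0$ there are $r',\varepsilon'>0$, depending only on $r,n,d$, with the following property. If $\|F-f\|\le\varepsilon'$, then every brick of positive dimension whose nondegenerate sides have length at least $r$ contains a closed cube of the same dimension, with side $r'$, that misses $Z$.

Since $|A|\le n$, the brick contains a cube of side $r/(nd)$ on which $U$ and $D$ are polynomials of degree at most $d$ in each free variable. If $D$ vanishes on this cube, the cube misses $Z$. Otherwise, use coordinates $v$ measured from its lowest corner, so that $f=\gamma\exp(\sum_jv_j)$ with $1\le\gamma\le e^n$. Divide $U$ and $D$ by a common positive number so that their joint coefficient vector has norm one.

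All triples consisting of such a unit coefficient vector and a number $\gamma\in[1,e^n]$ form a compact set. For none of them does $U-fD$ vanish identically, because the exponential is not rational. Hence $\max|U-fD|$ has a uniform positive lower bound, while $|D|$ and the Lipschitz constant of $U-fD$ have uniform upper bounds. Thus $|U-fD|>\varepsilon'|D|$ on a subcube of side $r'$, for suitable $r',\varepsilon'$. This proves the claim.

Set $r_0=1$ and $r_{i+1}=r'(r_i)$. Let $\varepsilon(n,d)$ be the least of $\varepsilon'(r_0),\dots,\varepsilon'(r_{n-1})$, and suppose that $\|F-f\|\le\varepsilon(n,d)$. We descend through facets, in the manner of the induction on dimension used in bootstrap percolation [13]. We construct bricks $Q=R_0\supset R_1\supset\dots\supset R_n$ such that:

- $R_i$ meets $Z$, has dimension $n-i$, and has nondegenerate sides of length at least $r_i$;
- at every point of $Z\cap R_i$, each of the $i$ fixed coordinates has a blocked direction pointing into $Q$.

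Given $R_i$ with $i<n$, take a cube in it that misses $Z$, as in the claim. Push its facets outward, one at a time, toward the corresponding facets of $R_i$. Stop at the first contact with the closed set $Z$; this occurs because $R_i$ meets $Z$. At that moment, the growing brick meets $Z$ only in the moving facet. Let $R_{i+1}$ be this facet. At each point of $Z\cap R_{i+1}$, the direction back into the brick is blocked. This completes the inductive step.

The brick $R_n$ is a point $z\in Z$ with a blocked direction in every coordinate. By Lemma 3, there are points of $Q$ arbitrarily close to $z$ that lie in $n$ boxes of $\mathcal B$. These boxes belong to distinct rules outside $A$. Some rule of $A$ is also active at $z$, and hence near $z$. So $n+1$ rules are active at one point, a contradiction. Q.E.D.
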